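\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\umax}{u_0^{\max}}
\DeclareMathOperator{\Sgn}{Sgn}

\title{Predefined-time leader-follower consensus is equivalent to arbitrary-time controllability for forward complete analytic control-affine agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which nonlinear agents can reach exact leader-follower consensus before any deadline chosen by the user. The agents share a known control-affine, forward complete model and communicate over a fixed directed graph rooted at the leader. The leader input and the matched disturbances of the followers are unknown, with known bounds. For real analytic models, we prove that the problem is solvable for every deadline if and only if a single agent can be steered between any two states in any positive time. No normal form or excitation condition is needed, and the inputs are bounded uniformly on compact sets of initial states. The protocol uses exact state measurements, a common clock and sampling instants that accumulate. Its main component is a terminal controller that holds the follower at a shrinking offset from the leader, computed in a free nilpotent group. Lyapunov stability is also obtained under additional conditions on Lie brackets. An example shows that controllability alone cannot provide stability.
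\end{abstract}

\section{Introduction}

In a Multi-Agent System (MAS), a collective task has to be accomplished with local information only \cite{olfati}. A basic task is leader-follower consensus, in which every follower must reproduce the state of a leader that only some of them can observe. Under time constraints, the agreement should be exact after a deadline that is independent of the initial conditions. This is fixed-time convergence \cite{polyakov}. It is called predefined-time convergence when the user can select the deadline, also known as the Upper Bound of the Settling Time (\textit{UBST}).

Trujillo et al.\ \cite{trujillo} addressed this problem for perturbed double integrators on undirected graphs, with a leader driven by an unknown bounded input. They combined a distributed observer with a local tracking controller, and used bounded time-varying gains to tighten the \textit{UBST}. Chained forms, higher-order agents and directed graphs are among the extensions they left open. Other designs cover integrator chains \cite{zuo}, second-order nonlinear agents \cite{zhou} and chained forms \cite{ning}; see \cite{bingol} for a recent review. For linear agents without an unknown input, a motion-planning protocol is available under controllability \cite{zhao}. However, each of these designs relies on the particular form of the model. They do not tell us which property of an agent makes the problem solvable.

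Controllability is the obvious necessary condition. For an equilibrium, suitable forms of controllability are known to yield stabilizing feedback \cite{clarke,coron95}. A leader with an unknown input is a harder target, because its state at the deadline is not known in advance, and because it may select motions along which the linearization is uncontrollable. Liz\'arraga \cite{lizarraga} proved that, for a class of systems including chained forms, no continuous feedback asymptotically stabilizes every feasible trajectory, even if it depends on time. Transverse functions \cite{morin} handle arbitrary references for driftless systems on Lie groups, but leave a small residual error. Finite-time capture has been established for particular vehicles, see e.g.\ \cite{wang}. We are not aware of a general result that gives exact tracking of an unknown leader by a deadline.

In this paper, such a result is proved for identical, forward complete, control-affine agents with exact state measurements. The contribution has three parts.
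\begin{enumerate}
\item Under the strong accessibility rank condition, a follower can catch every admissible leader exactly, from an open set of states and in an arbitrarily short time. The required ratio between the two input bounds depends only on the number of inputs and on the length of the brackets involved (Theorem~\ref{th:capture}).
\item For analytic agents on any fixed leader-rooted digraph, consensus is achievable for every deadline if and only if the agent is controllable in arbitrary time (Theorem~\ref{th:main}). Thus the network, the unknown leader input and the matched disturbances create no further obstruction.
\item If the rank condition holds with a uniform bracket length and certain even brackets are spanned by shorter ones, the protocol can also be made Lyapunov stable (Theorem~\ref{th:stable}). For some controllable agents, no protocol that reaches consensus is stable.
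\end{enumerate}

Several classical tools are used: Chen series \cite{chen}, lifting to a free nilpotent group \cite{rothschild}, iterated nilpotent steering towards a known target \cite{lafferriere,chitour}, and Sussmann's symmetrization of inputs \cite{sussmann87}. Leaving the reference in order to gain controllability is the idea behind the return method \cite{coron92} and transverse functions \cite{morin}. The new ingredient is an offset between follower and leader that reproduces itself, at half the scale, each time the remaining time is halved. Around this offset, the unpredictable motion of the leader can be corrected in every direction.

Section~\ref{sec:pre} collects the preliminaries and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} builds the observer and the controller and proves the equivalence. Stability is studied in Section~\ref{sec:stable}. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}, and two technical lemmas are proved in the Appendix.

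\section{Preliminaries}\label{sec:pre}

The Euclidean norm is denoted by $|\cdot|$. We set $\Sgn(v)=v/|v|$ for $v\ne0$, and $\Sgn(0)$ is the closed unit ball. Equations containing $\Sgn$ are differential inclusions. Our statements hold for all their solutions, which include the Filippov solutions.

\subsection{Graph theory}

\begin{definition}
For followers $i\ne j$ in $\{1,\dots,N\}$, let $a_{ij}>0$ if $i$ receives information from $j$. Let $b_i>0$ if $i$ has access to the leader state. All other $a_{ij}$ and $b_i$ are zero. The communication matrix $\mathcal M$ has entries $\mathcal M_{ii}=b_i+\sum_j a_{ij}$ and $\mathcal M_{ij}=-a_{ij}$ for $i\neq j$. The graph is \emph{leader-rooted} if there is a directed path from the leader to every follower.
\end{definition}

\begin{lemma}[\cite{berman}]\label{lem:graph}
If the graph is leader-rooted, then $\mathcal M$ is invertible and $\mathcal M^{-1}$ has nonnegative entries. In particular, the vector $\ell$ defined by $\ell^T\mathcal M=\mathbf 1^T$ has positive entries.
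\end{lemma}

\subsection{On controllability}

Let $P\subseteq\R^n$ be a closed embedded submanifold, for instance $P=\R^n$. Let $f,g_1,\dots,g_m$ be smooth vector fields on $\R^n$ tangent to $P$, and let $G=[g_1\ \cdots\ g_m]$. Consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+G(x)u,\qquad x\in P,\quad u\in\R^m.
\end{equation}
We always assume that \eqref{eq:sys} is \emph{forward complete}, i.e., bounded measurable inputs produce no finite escape. It is standard that the states reached in bounded time from a compact set, under a common input bound, then form a bounded set.

\begin{definition}
System \eqref{eq:sys} is \emph{controllable in arbitrary time} if, for all $x,y\in P$ and $T>0$, some bounded measurable input steers $x$ to $y$ in time $T$.
\end{definition}

\begin{definition}
Let $\mathcal L^r(x)$ be the span of the values at $x$ of the iterated Lie brackets of $f,g_1,\dots,g_m$ that have length at most $r$ and contain at least one $g_j$. The fields $g_j$ count as brackets of length one. The \emph{rank condition of order $r$} holds at $x$ if $\mathcal L^r(x)=T_xP$.
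\end{definition}

\begin{theorem}[\cite{sj}]\label{th:sj}
Let $P,f,G$ be real analytic. If the states reached from $x$ at some fixed time $T>0$ form a set with nonempty interior in $P$, then the rank condition of some order holds at $x$.
\end{theorem}

\begin{theorem}[\cite{krener}]\label{th:krener}
Suppose that the Lie algebra generated by a family of smooth vector fields spans every tangent space of a manifold. Then the points reached from a given point by concatenating finitely many forward integral curves of the family form a set with nonempty interior.
\end{theorem}

\subsection{On free nilpotent groups}

Fix $r\ge1$. Let $\mathcal A$ be the algebra of real polynomials in noncommuting letters $E_0,\dots,E_m$, with words longer than $r$ set to zero. We take the words as an orthonormal basis. The dilation $D_s$ multiplies words of length $d$ by $s^d$. Let $\n\subset\mathcal A$ be the Lie algebra generated by the letters. It is a group under
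\[
\xi*\xi'=\log(\exp\xi\,\exp\xi'),
\]
the inverse of $\xi$ is $-\xi$, and each $D_s$ with $s>0$ is an automorphism. The coefficient of the one-letter word $E_0$ is additive under $*$. We use three graded subalgebras:
\begin{itemize}
\item $\n_0$ consists of the elements of $\n$ for which this coefficient is zero;
\item $\mathfrak i$ is spanned by the brackets that contain $E_0$, including $E_0$ itself;
\item $\mathfrak b$ is spanned by the brackets in $\mathfrak i$ that contain each of $E_1,\dots,E_m$ an even number of times.
\end{itemize}

For a bounded measurable $\alpha:[0,\tau]\to\n$, the solution of $\dot C=C\alpha(t)$, $C(0)=1$, ends at
\begin{equation}\label{eq:chen}
C(\alpha)=1+\sum_{k=1}^r\int_{0<t_1<\dots<t_k<\tau}\alpha(t_1)\cdots\alpha(t_k)\,dt_1\cdots dt_k .
\end{equation}
By \cite{chen}, $L(\alpha)=\log C(\alpha)$ belongs to $\n$. The map $L$ turns concatenation into the product $*$, and it sends $-\alpha(\tau-\cdot)$ to $-L(\alpha)$. For an input $w:[0,1]\to\R^m$, we write
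\[
S(w)=L\Big(E_0+\sum_{j=1}^m w_j(\cdot)E_j\Big)\in E_0+\n_0 .
\]

Given $K>0$, replace $E_0$ by $f$ and $E_j$ by $Kg_j$ in each word, viewing vector fields as differential operators. This assigns an operator $F_\xi$ to each $\xi\in\mathcal A$, linearly in $\xi$. If $\xi\in\n$, then $F_\xi$ is a vector field tangent to $P$. We denote by $x\cdot\xi$ the point reached from $x$ by following $F_\xi$ for one unit of time, whenever it exists.

\section{Problem statement}\label{sec:problem}

The MAS consists of a leader, labeled $0$, and $N$ followers on a fixed leader-rooted digraph. Their states lie in $P$ and obey
\begin{equation}\label{eq:agents}
\dot x_0=f(x_0)+G(x_0)u_0,\qquad
\dot x_i=f(x_i)+G(x_i)(u_i+\Delta_i).
\end{equation}
The signals $u_0$ and $\Delta_i$ are measurable and unknown. They are \emph{admissible} if $|u_0|\le\umax$ and $|\Delta_i|\le\delta_i$, where $\umax>0$ and $\delta_i\ge0$ are known.

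A \emph{protocol} is a causal rule for computing each $u_i$. Follower $i$ may use its own state, its internal variables, a common clock, the variables sent by its neighbors and, if $b_i>0$, the leader state. The design may depend on the model, the bounds and the graph.

\begin{definition}
A protocol \emph{achieves consensus with deadline $T_c$} if, for all initial states of the agents and observers and all admissible signals, the solutions exist on $[0,\infty)$ and satisfy:
\begin{itemize}
\item[(O1)] $x_i(t)=x_0(t)$ for all $t\ge T_c$ and all $i$;
\item[(O2)] for each compact set of initial agent states, one constant bounds $|u_i(t)|$ for all $i$, all $t\geq0$ and all admissible signals.
\end{itemize}
\end{definition}

Condition (O1) is the control objective of \cite{trujillo}. Condition (O2) excludes inputs that diverge as consensus is approached.

\section{Fixed-time leader-follower consensus for controllable agents}\label{sec:main}

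\subsection{A distributed observer for a nonlinear leader}

The observer is a variant of the velocity observer in \cite{trujillo}, which needs a bound on the derivative of the estimated signal. Since $\dot x_0$ has no a priori bound, we first encode the leader state.

Let $(\chi_k)_{k\ge1}$ be a smooth, locally finite partition of unity on $\R^n$ with compact supports. Let $c_k\ge1$ bound the norm of the derivative of $\chi_k(x)(1,x)$ along $f(x)+G(x)u$, for all $x$ and all $|u|\le\umax$. Then $\mu=\sum_k2^{-k}\chi_k/c_k$ is smooth and positive, and
\[
y_0=\big(\mu(x_0),\,\mu(x_0)x_0\big)\in\R^{n+1}\qquad\text{satisfies}\qquad|\dot y_0|\le1 .
\]
Follower $i$ keeps an estimate $\hat y_i=(\hat\mu_i,\hat h_i)$ of $y_0$ and updates it, separately in each component, by
\begin{equation}\label{eq:obs}
\dot{\hat y}_i\in-\big[1+k_o(1+e_i^2)\big]\Sgn(e_i),\qquad
e_i=\sum_j a_{ij}(\hat y_i-\hat y_j)+b_i(\hat y_i-y_0).
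\end{equation}

\begin{lemma}\label{lem:obs}
Let $T_o>0$, $\Lambda=\sum_i\ell_i$ and $k_o\ge\pi\Lambda/(2T_o)$. Then $\hat y_i=y_0$, and hence $\hat h_i/\hat\mu_i=x_0$, for all $t\ge T_o$. Moreover, $\max_i|\hat y_i-y_0|$ never exceeds a fixed multiple of its initial value.
\end{lemma}

\begin{proof}
Consider one component and put $\phi_i=\dot y_0-\dot{\hat y}_i$. Then $e=\mathcal M(\hat y-\mathbf 1y_0)$ and $\dot e=-\mathcal M\phi$. If $e_i\ne0$, then $\phi_i$ has the sign of $e_i$ and $|\phi_i|\ge k_o(1+e_i^2)$. Hence
\[
\tfrac{d}{dt}|e_i|\le-\mathcal M_{ii}|\phi_i|+\sum_j a_{ij}|\phi_j| .
\]
This also holds almost everywhere on $\{e_i=0\}$, because there $\dot e_i=0$ and so $\mathcal M_{ii}\phi_i=\sum_ja_{ij}\phi_j$. The function $V=\sum_i\ell_i|e_i|$ satisfies $V\le\Lambda\max_i|e_i|$. Therefore, while $V>0$,
\[
\dot V\le-\sum_i|\phi_i|\le-k_o\big(1+V^2/\Lambda^2\big).
\]
Thus $V$ is nonincreasing and vanishes by time $\pi\Lambda/(2k_o)$. Since $\mathcal M$ is invertible, $V$ is a norm of the observer error.
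\end{proof}

\subsection{A terminal controller with bounded input}

Suppose now that the present leader state is known. A natural strategy is to aim repeatedly at a prediction of the leader state. However, the remaining error may point in a direction that cannot be corrected in time. For example, if $\dot q_1=u$ and $\dot q_2=q_1^2$, an excess in $q_2$ cannot be removed by the follower. We therefore aim at an offset, which is constructed first in the group $\n$.

\begin{lemma}\label{lem:offset}
There exist $\xi^*\in\mathfrak b\cap\n_0$, $\rho>0$ and $\kappa\ge1$, depending only on $m$ and $r$, with the following property. For every $\xi$ in
\[
B=\{\xi\in\n_0:\ |\xi-\xi^*|<\rho\}
\]
there is a piecewise constant $w_\xi:[0,1]\to\R^m$ with $|w_\xi|\le1$ such that
\begin{equation}\label{eq:offset}
\Big|D_2\big((-S(w_0))*\xi*S(w_\xi)\big)-\xi^*\Big|\le\rho/2
\end{equation}
for all measurable $w_0:[0,1]\to\R^m$ with $|w_0|\le1/\kappa$.
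\end{lemma}

\begin{proof}
Let $\mathcal R$ be the set of all $S(w)$ with $w$ piecewise constant and $|w|\le1$. Let $\mathcal R^\circ$ be its interior in $E_0+\n_0$.

\emph{Step 1: $\mathcal R^\circ$ is nonempty.} The left-invariant fields $E_0+\sum_jw_jE_j$, $|w|\le1$, generate $\n$. The set that they reach from the identity at time $t>0$ is $D_t\mathcal R$. By Theorem~\ref{th:krener}, $\bigcup_{t>0}D_t\mathcal R$ has nonempty interior in $\n$. The map $(t,\gamma)\mapsto D_t\gamma$ is a homeomorphism from $(0,\infty)\times(E_0+\n_0)$ onto an open half-space of $\n$. Hence $\mathcal R^\circ\ne\emptyset$.

\emph{Step 2: $\mathcal R^\circ$ meets $\mathfrak b$.} We follow the symmetrization argument of \cite{sussmann87}. If $\gamma_1\in\mathcal R^\circ$ and $\gamma_2,\dots,\gamma_M\in\mathcal R$, then
\begin{equation}\label{eq:concat}
D_{1/M}(\gamma_1*\cdots*\gamma_M)\in\mathcal R^\circ .
\end{equation}
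Indeed, this element is obtained by concatenating the inputs and compressing time to $[0,1]$. As a function of $\gamma_1$, it is a homeomorphism of $E_0+\n_0$.

Take $S(w)\in\mathcal R^\circ$ and put $\check w(t)=-w(1-t)$. Setting $E_0=0$ defines a homomorphism of $\n$ with kernel $\mathfrak i$, under which $S(w)$ and $S(\check w)$ become inverse to each other. Thus $D_{1/2}(S(w)*S(\check w))\in\mathcal R^\circ\cap\mathfrak i$.

Consider the $M=2^m$ automorphisms $\varphi$ given by $E_0\mapsto E_0$ and $E_j\mapsto\pm E_j$. They preserve the degree, $\mathcal R$ and $\mathfrak i$. Their common fixed points in $\mathfrak i$ form $\mathfrak b$. Let $\gamma\in\mathcal R^\circ\cap\mathfrak i$. Suppose that its part $\beta$ of degree less than $d$ lies in $\mathfrak b$, and let $\omega$ be its part of degree $d$. Modulo degrees greater than $d$, the elements $\varphi\gamma=\beta+\varphi\omega$ commute, so their product is
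\[
M\beta+\sum_\varphi\varphi\omega\in\mathfrak b .
\]
By \eqref{eq:concat}, we obtain an element of $\mathcal R^\circ\cap\mathfrak i$ whose part of degree at most $d$ lies in $\mathfrak b$. Induction on $d=1,\dots,r$ gives some $\gamma^*\in\mathcal R^\circ\cap\mathfrak b$.

\emph{Step 3: the offset.} We solve
\begin{equation}\label{eq:fixed}
\xi^*=D_2\big((-E_0)*\xi^**\gamma^*\big).
\end{equation}
Write $\xi_d$ for the part of $\xi$ of degree $d$. By the Baker--Campbell--Hausdorff formula, the part of degree $d$ of $(-E_0)*\xi*\gamma^*$ has the form $\xi_d+p_d(\xi_1,\dots,\xi_{d-1})$. Thus \eqref{eq:fixed} is solved recursively by
\[
\xi_d^*=-\frac{2^d}{2^d-1}\,p_d(\xi_1^*,\dots,\xi_{d-1}^*).
\]
All terms belong to $\mathfrak b$, which is a graded subalgebra containing $E_0$ and $\gamma^*$. Also, $p_1=\gamma_1^*-E_0\in\n_0$. Hence $\xi^*\in\mathfrak b\cap\n_0$.

\emph{Step 4: the correction.} Since $\gamma^*\in\mathcal R^\circ$, there is $\rho>0$ such that $(-\xi)*\xi^**\gamma^*\in\mathcal R$ for all $\xi\in B$. Choose $w_\xi$ with $\xi*S(w_\xi)=\xi^**\gamma^*$. The left side of \eqref{eq:offset} is then independent of $\xi$. As $\|w_0\|_\infty\to0$, we have $S(w_0)\to E_0$, so this left side tends to zero by \eqref{eq:fixed}. A large enough $\kappa$ gives \eqref{eq:offset}.
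\end{proof}

Set $K=\kappa\umax$ in the definition of $F_\xi$. Consider an undisturbed copy of the agent,
\begin{equation}\label{eq:copy}
\dot z=f(z)+G(z)\nu .
\end{equation}

\begin{definition}\label{def:terminal}
The \emph{terminal controller} of order $r$, started at $t_0$ with first step $s>0$, uses the steps $s_k=2^{-k}s$ and the instants $t_{k+1}=t_k+s_k$. At time $t_k$ it selects, by any fixed rule, an element $\xi^k\in B$ such that
\begin{equation}\label{eq:rep}
z(t_k)=x_0(t_k)\cdot D_{s_k}\xi^k .
\end{equation}
If there is none, it takes $\xi^k=\xi^*$. It then applies
\[
\nu(t)=K\,w_{\xi^k}\big((t-t_k)/s_k\big),\qquad t\in[t_k,t_{k+1}).
\]
\end{definition}

This controller is causal, runs for a time $2s$, and satisfies $|\nu|\le\kappa\umax$.

\begin{theorem}\label{th:capture}
Suppose that the smooth system \eqref{eq:sys} satisfies the rank condition of order $r$ at $p\in P$. Then there are an open neighborhood $\Omega$ of $p$ in $P$ and $s^*>0$ such that, for every $s\in(0,s^*]$, the set
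\[
\mathcal C_s=\{(y\cdot D_s\xi,\ y):\ y\in\Omega,\ \xi\in B\}
\]
is nonempty and open in $P\times P$. If $(z(t_0),x_0(t_0))\in\mathcal C_s$, the terminal controller of order $r$ with first step $s$ gives
\[
z(t_0+2s)=x_0(t_0+2s)
\]
for every admissible leader input.
\end{theorem}

\begin{proof}
Let $Q\subset P$ be a compact neighborhood of $p$ on which the rank condition of order $r$ holds. Apply Lemma~\ref{lem:lift} of the Appendix with $R=2+|\xi^*|+\rho$, obtaining $s^*$ and $c$. Decrease $s^*$ so that $2^rcs^*\le\rho/4$. Choose $\Omega$, and decrease $s^*$ again, so that all admissible leaders starting in $\Omega$ stay in a fixed compact subset of the interior of $Q$ for a time $2s^*$.

By Lemma~\ref{lem:lift}(i), $(y,\xi)\mapsto(y\cdot D_s\xi,y)$ is a submersion on $\Omega\times B$. Hence $\mathcal C_s$ is open.

We show by induction that \eqref{eq:rep} has a solution in $B$ for every $k$. This is the hypothesis for $k=0$. Suppose that $\xi^k\in B$ satisfies \eqref{eq:rep}, and put
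\[
w_0(\theta)=u_0(t_k+s_k\theta)/K,\qquad\theta\in[0,1],
\]
so that $|w_0|\le1/\kappa$. Join $x_0(t_{k+1})$ to $z(t_{k+1})$ by three arcs, each parametrized by a unit interval:
\begin{enumerate}
\item the leader trajectory, run backwards from $x_0(t_{k+1})$ to $x_0(t_k)$;
\item the integral curve of $F_{D_{s_k}\xi^k}$, from $x_0(t_k)$ to $z(t_k)$;
\item the trajectory of $z$, from $z(t_k)$ to $z(t_{k+1})$.
\end{enumerate}
The resulting path solves $dy/d\theta=F_{D_{s_k}\alpha(\theta)}(y)$, where $\alpha$ is the concatenation of
\[
-E_0-\sum_jw_{0,j}(1-\theta)E_j,\qquad \xi^k,\qquad E_0+\sum_jw_{\xi^k,j}(\theta)E_j .
\]
We have $|\alpha|\le R$ and $L(\alpha)=(-S(w_0))*\xi^k*S(w_{\xi^k})\in\n_0$. Lemma~\ref{lem:lift}(ii) gives $\xi'\in\n_0$ with $|\xi'-L(\alpha)|\le cs_k$ and
\[
z(t_{k+1})=x_0(t_{k+1})\cdot D_{s_k}\xi'=x_0(t_{k+1})\cdot D_{s_{k+1}}(D_2\xi').
\]
By \eqref{eq:offset},
\begin{equation}\label{eq:margin}
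|D_2\xi'-\xi^*|\le\rho/2+2^rcs_k\le3\rho/4 .
\end{equation}
Thus $D_2\xi'\in B$, which completes the induction.

Finally, \eqref{eq:rep} and Lemma~\ref{lem:lift}(i) give $|z(t_k)-x_0(t_k)|\le cs_k\to0$. Since $\nu$ is bounded, $z$ is continuous up to $t_0+2s=\lim_kt_k$, and the conclusion follows.
\end{proof}

\begin{remark}
The sampling instants accumulate, as in \cite{zhao}. An exact controller cannot stop observing the leader before the meeting time, since the leader could then change its final state unseen. If the updates stop at $t_k$ and the input remains bounded by $K$, the last estimate shows that the error at $t_0+2s$ is $O(2^{-k}s)$.
\end{remark}

\subsection{The consensus protocol}

Choose $T_o\in(0,T_c)$ and run the observer \eqref{eq:obs}. At time $T_o$, follower $i$ initializes a copy $z_i$ of \eqref{eq:copy} at $z_i(T_o)=x_i(T_o)$. It drives this copy with an input $\nu_i$ until a time $T_i\le T_c$. Both are specified in the next proof. The applied control is
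\begin{equation}\label{eq:control}
u_i\in
\begin{cases}
\nu_i-\delta_i\Sgn\big(G(x_i)^T(x_i-z_i)\big), & t\in[T_o,T_i),\\[1mm]
-(\umax+\delta_i)\Sgn\big(G(x_i)^T(\hat\mu_ix_i-\hat h_i)\big), & \text{otherwise.}
\end{cases}
\end{equation}
The first line rejects the disturbance in the manner of an integral sliding mode \cite{utkin}. The second keeps the follower on the leader once they have met.

\begin{theorem}\label{th:main}
Let \eqref{eq:sys} be forward complete, with $P,f,G$ real analytic. Fix any leader-rooted digraph and any bounds $\umax>0$ and $\delta_i\ge0$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For every $T_c>0$, some protocol achieves consensus with deadline $T_c$.
\item[(b)] System \eqref{eq:sys} is controllable in arbitrary time.
\end{itemize}
The equivalence also holds for smooth forward complete systems that satisfy the rank condition, of some order, at each point.
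\end{theorem}

\begin{proof}
Assume (a), and let $x,y\in P$ and $T>0$. Choose $T_c\in(0,T]$ so small that the flow of $f$ from $y$ exists backwards for a time $T_c$, and let $y'$ be its endpoint. Let $x'$ be the state reached from $x$ with zero input in time $T-T_c$. Start the leader at $y'$ and the followers at $x'$, with $u_0=0$ and $\Delta_i=0$. By (O1) and (O2), the input $u_1$ is bounded and steers $x'$ to $y$ in time $T_c$. This proves (b).

Assume (b). In the analytic case, Theorem~\ref{th:sj} gives the rank condition at each point.

First, we build a plan around each pair $(x,p)\in P\times P$. Apply Theorem~\ref{th:capture} at $p$, and take $s\le s^*$ with $3s\le T_c-T_o$. Put $q=p\cdot D_s\xi^*$. Since $\mathcal C_s$ is open, there are open sets $U\ni q$ and $U_0\ni p$ with $U\times U_0\subset\mathcal C_s$. The leader speed is locally bounded. Hence there are $\tau\in(0,s]$ and an open set $W_0\ni p$ such that every admissible leader starting in $W_0$ stays in $U_0$ for a time $\tau$. By (b), some bounded input $\bar\nu$ steers $x$ to $q$ in time $\tau$. By continuity, the same input steers an open set $W\ni x$ into $U$.

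The plan attached to $W\times W_0$ is to apply $\bar\nu$ for a time $\tau$ and then start the terminal controller with first step $s$. Every pair starting in $W\times W_0$ is in $\mathcal C_s$ after the time $\tau$. By Theorem~\ref{th:capture}, the copy meets the leader after a time $\tau+2s\le T_c-T_o$, whatever the admissible leader input.

Second, we select the plans. Extract a countable cover of $P\times P$ from the sets $W\times W_0$, and number its members. By Lemma~\ref{lem:obs}, follower $i$ knows $x_0(t)$ at every $t\ge T_o$. It takes $\nu_i$ from the plan of the first member that contains $(x_i(T_o),x_0(T_o))$, and sets $T_i=T_o+\tau+2s$. This rule is causal and distributed.

Third, we check the closed loop. On each phase, the inclusion is measurable in time and upper semicontinuous in the state, with locally bounded, convex, compact values. Thus solutions exist. They extend to $[0,\infty)$ by forward completeness and Lemma~\ref{lem:obs}. Lemma~\ref{lem:relay} of the Appendix gives $x_i=z_i$ on $[T_o,T_i]$, so $x_i(T_i)=x_0(T_i)$. For $t\ge T_i$, we have $\hat\mu_ix_i-\hat h_i=\mu(x_0)(x_i-x_0)$ with $\mu(x_0)>0$. Applying Lemma~\ref{lem:relay} again, with $z=\hat z=x_0$ and no feedforward, gives $x_i=x_0$ for all $t\ge T_i$. This proves (O1).

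Outside $[T_o,T_i)$, we have $|u_i|\le\umax+\delta_i$. For initial states in a compact set, the pairs $(x_i(T_o),x_0(T_o))$ therefore lie in a compact set. That set is contained in finitely many members of the cover, so only finitely many plans can be selected. Each plan has a bounded input. This proves (O2).
\end{proof}

\begin{remark}
Theorem~\ref{th:main} settles solvability and does not optimize the control effort. The transfer time $\tau$ may be very short, and then $\bar\nu$ may be very large. The constant $\kappa$ has not been optimized either.
\end{remark}

\section{Fixed-time leader-follower consensus with Lyapunov stability}\label{sec:stable}

Under the previous protocol, a follower that starts near the leader may make a large excursion. In this section, we give a condition under which this can be avoided.

\begin{definition}
A protocol is \emph{Lyapunov stable} if, for every compact $Q_0\subset P$ and every $\varepsilon>0$, there is $\eta>0$ with the following property. If $x_0(0)\in Q_0$ and all tracking and observer errors are at most $\eta$ at $t=0$, then they remain at most $\varepsilon$ for all $t\geq0$ and all admissible signals.
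\end{definition}

\begin{definition}
A bracket is \emph{even} if it contains $f$, contains at least one $g_j$, and contains each of $g_1,\dots,g_m$ an even number of times.
\end{definition}

The next hypothesis is of the type used in \cite{sussmann87,bianchini} for open-loop local controllability.

\begin{theorem}\label{th:stable}
Let \eqref{eq:sys} be smooth, forward complete and controllable in arbitrary time. Suppose that there is an $r$ such that, at every $p\in P$, the rank condition of order $r$ holds and
\begin{equation}\label{eq:even}
\text{the value at $p$ of each even bracket of length $d\le r$ lies in $\mathcal L^{d-1}(p)$.}
\end{equation}
Then, for every $T_c>0$, some Lyapunov stable protocol achieves consensus with deadline $T_c$. For each compact set of initial leader states, its inputs satisfy $|u_i|\le\kappa\umax+\delta_i$ when the initial errors are small enough.
\end{theorem}

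\begin{proof}
First, we show that $(p,p)\in\mathcal C_s$ for all small $s$, where $\mathcal C_s$ is given by Theorem~\ref{th:capture} at $p$. Since $\xi^*\in\mathfrak b\cap\n_0$, each $F_{\xi_d^*}$ is a linear combination of even brackets of length $d$. By \eqref{eq:even}, there are $\beta_{d,l}\in\n_0$, homogeneous of degree $l<d$, such that
\[
F_{\xi_d^*}(p)=\sum_{l<d}F_{\beta_{d,l}}(p).
\]
Put $\xi(s)=\xi^*-\sum_{l<d\le r}s^{d-l}\beta_{d,l}$. Then
\[
F_{D_s\xi(s)}(p)=\sum_ds^d\Big(F_{\xi^*_d}(p)-\sum_{l<d}F_{\beta_{d,l}}(p)\Big)=0,
\]
so $p\cdot D_s\xi(s)=p$. Moreover, $\xi(s)\to\xi^*$ as $s\to0$. Hence $(p,p)$ belongs to the open set $\mathcal C_s$ for small $s$.

Second, we modify the protocol. Call $s$ \emph{usable} for a pair $(x,y)$ if $2s\le T_c-T_o$ and the terminal controller of order $r$ with first step $s$, started from this pair, meets every admissible leader after a time $2s$. At time $T_o$, follower $i$ proceeds as follows.
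\begin{itemize}
\item If $x_i(T_o)=x_0(T_o)$, it sets $T_i=T_o$.
\item Otherwise, if there are usable steps, their infimum is positive because speeds are bounded. The follower selects a usable $s$ smaller than twice this infimum, starts the terminal controller at once, and sets $T_i=T_o+2s$.
\item In the remaining case, it uses the plan of Theorem~\ref{th:main}.
\end{itemize}
Properties (O1) and (O2) follow as before.

Third, we prove stability. Fix $Q_0$ and $\varepsilon$. Consider inputs of \eqref{eq:sys} bounded by $K+2\max_i\delta_i$. Let $Q\subset P$ be a compact set containing all states that they reach within time $T_c$ from the points at distance at most $1$ from $Q_0$. Let $v>0$ bound the corresponding speeds on $Q$. Put $\bar s=\varepsilon/(16v)$.

By the first part, each $(p,p)$ with $p\in Q$ has a neighborhood on which some $s\le\bar s$ is usable. By compactness, there is $\eta'\in(0,\varepsilon/2]$ such that every pair $(x,y)$ with $y\in Q$ and $|x-y|\le\eta'$ has a usable step not exceeding $\bar s$.

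Let the initial errors be at most $\eta\leq1$. By Lemma~\ref{lem:obs}, the observer errors remain $O(\eta)$. The function $\mu$ has a positive minimum on $Q$. Hence, for small $\eta$, we have $\hat\mu_i>0$ and $|\hat h_i/\hat\mu_i-x_0|=O(\eta)$ on $[0,T_o]$. Lemma~\ref{lem:relay} then gives $|x_i-x_0|=O(\sqrt\eta)$ on this interval. Choose $\eta$ so that all these errors are at most $\eta'$.

The follower is now in one of the first two cases, and $T_i-T_o\le4\bar s$. On $[T_o,T_i]$, its error is at most $\eta'+8v\bar s\le\varepsilon$, and its input is at most $K+\delta_i$. After $T_i$, its error is zero.
\end{proof}

\begin{remark}\label{rem:test}
Condition \eqref{eq:even} holds for linear systems and for driftless systems, since their even brackets vanish. It also holds if $r\le4$ and $[g_j,[g_j,f]]\equiv0$ for every $j$. Indeed, by the Jacobi identity, every even bracket of length at most four is a multiple of some $[g_j,[g_j,f]]$ or $[f,[g_j,[g_j,f]]]$.
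\end{remark}

\section{Examples}\label{sec:examples}

The following models are polynomial and forward complete. In each case, the leader may stop, reverse, or move along a singular trajectory.

\subsection{Rigid bodies with two torques}

On $P=SO(3)\times\R^3$, consider
\[
\dot R=R[\omega]_\times,\qquad J\dot\omega=(J\omega)\times\omega+(u_1,u_2,0)^T,
\]
where $J$ is diagonal and positive definite, with $J_1\ne J_2$. The functions $\omega_1$ and $\omega_2$ can be assigned freely, and $J_3\dot\omega_3=(J_1-J_2)\omega_1\omega_2$. Hence any angular velocity can be brought to zero, or reached from zero, in any time. Any two attitudes at rest are joined, in any time, by three rotations about the axes $1$, $2$ and $1$. Thus the system is controllable in arbitrary time.

The bracket $h=[g_1,[g_2,f]]$ is a nonzero constant multiple of $\partial/\partial\omega_3$. The fields $g_1,g_2,h$ and their brackets with $f$ span every tangent space, so we may take $r=4$. Also, $[g_j,[g_j,f]]=0$. By Theorem~\ref{th:stable} and Remark~\ref{rem:test}, these underactuated bodies achieve Lyapunov stable consensus with any deadline.

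\subsection{Chained forms}

For $d\ge3$, consider
\begin{equation}\label{eq:chained}
\dot q_1=v_1,\qquad\dot q_2=v_2,\qquad\dot q_k=q_{k-1}v_1,\quad k=3,\dots,d .
\end{equation}
If $v$ is the input, the system is driftless and satisfies the rank condition of order $d-1$. By Chow's theorem and time scaling, it is controllable in arbitrary time. Theorem~\ref{th:stable} applies for every $d$.

Now add the equation $\dot v=u$, so that the agents are of second order. They can brake to rest, or accelerate from rest, in any time. Each of the finitely many arcs given by Chow's theorem can be traversed from rest to rest in any time. Hence Theorem~\ref{th:main} gives consensus with any deadline, for every $d$. If $d=3$, Remark~\ref{rem:test} applies with $r=4$, and the protocol can be made Lyapunov stable.

If $d\ge4$, no protocol for the second-order agents is both Lyapunov stable and satisfies (O1). The obstruction is a rigid curve in the sense of Bryant and Hsu \cite{bryant}. Along \eqref{eq:chained}, the function
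\[
W=q_4-q_1q_3+\tfrac12q_1^2q_2\qquad\text{satisfies}\qquad\dot W=\tfrac12q_1^2v_2 .
\]
Let the leader move with zero input along $q=(0,t,0,\dots,0)$, $v=(0,1)$, where $W=0$. Start a follower at the same state, except that $q_4=\eta>0$. To meet the leader, it must decrease $W$, which requires $v_2<0$ at some time. Its velocity error then exceeds $1$, however small $\eta$ is. Therefore, stability cannot be added to statement (a) of Theorem~\ref{th:main}.

\section{Conclusions}\label{sec:conclusions}

For identical, forward complete, analytic control-affine agents on a fixed leader-rooted digraph, exact consensus with every deadline is possible precisely when one agent is controllable in arbitrary time. This holds for unknown leader inputs and matched disturbances with known bounds, given an exact model, exact state measurements and a common clock. Additional conditions on Lie brackets make the protocol Lyapunov stable, while second-order chained forms with at least four configuration variables admit no stable protocol. A necessary and sufficient condition for the stable problem remains open, as does the smallest input ratio $\kappa$ for which Theorem~\ref{th:capture} holds.

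\section*{Appendix}

\begin{lemma}\label{lem:lift}
Fix $K,R>0$, and let the rank condition of order $r$ hold on a compact set $Q\subset P$. There are $s^*\in(0,1]$ and $c>0$ such that the following holds for $x\in Q$ and $0<s\le s^*$.
\begin{itemize}
\item[(i)] On $\{\xi\in\n_0:|\xi|\le R\}$, the map $\xi\mapsto x\cdot D_s\xi$ is defined, is a submersion into $P$, and satisfies $|x\cdot D_s\xi-x|\le cs$.
\item[(ii)] Let $\alpha:[0,3]\to\n$ be measurable, with $|\alpha|\le R$ and $L(\alpha)\in\n_0$. Then the solution of $\dot y=F_{D_s\alpha(t)}(y)$, $y(0)=x$, satisfies $y(3)=x\cdot D_s\xi$ for some $\xi\in\n_0$ with $|\xi-L(\alpha)|\le cs$.
\end{itemize}
\end{lemma}

\begin{proof}
All estimates below are uniform in $x$, $\xi$ and $\alpha$. The fields involved, and their derivatives of any fixed order, are $O(s)$ on a compact neighborhood of $Q$. For small $s$, their integral curves exist on the required intervals, stay in $P$, and move a distance $O(s)$.

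The differential at $0$ of the map $\n_0\ni\beta\mapsto x\cdot\beta$ is $\beta\mapsto F_\beta(x)$. Its image is $\mathcal L^r(x)=T_xP$. By the inverse function theorem and compactness, there is $c_1>0$ such that the map is a submersion for $|\beta|\le1/c_1$ and has the following property:
\begin{quote}
$(\dagger)$ If $|\beta|\le1/c_1$, $y\in P$ and $|y-x\cdot\beta|\le1/c_1$, then $y=x\cdot(\beta+\beta')$ for some $\beta'\in\n_0$ with $|\beta'|\le c_1|y-x\cdot\beta|$.
\end{quote}
Since $D_s$ is a linear automorphism of $\n_0$ with norm at most $s$, statement (i) follows.

For (ii), note that every smooth function $\psi$ satisfies
\[
\psi(y(t))=\psi(x)+\int_0^t(F_{D_s\alpha(t')}\psi)(y(t'))\,dt'.
\]
Take a coordinate function $\psi$ and apply this identity $r+1$ times. The remainder contains $r+1$ vector fields, so it is $O(s^{r+1})$. In the other terms, the words longer than $r$ also contribute $O(s^{r+1})$. Comparison with \eqref{eq:chen} gives
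\[
\psi(y(3))=(F_{D_sC(\alpha)}\psi)(x)+O(s^{r+1}).
\]
The constant function $L(\alpha)$ on $[0,1]$ is bounded in terms of $R$ and has the same series $C(\alpha)$. The same expansion applies to it, and therefore
\[
|y(3)-x\cdot D_sL(\alpha)|=O(s^{r+1}).
\]
By $(\dagger)$, $y(3)=x\cdot(D_sL(\alpha)+\beta')$ with $\beta'\in\n_0$ and $|\beta'|=O(s^{r+1})$. Put $\xi=L(\alpha)+D_{1/s}\beta'$. Then $|\xi-L(\alpha)|\le s^{-r}|\beta'|=O(s)$.
\end{proof}

\begin{lemma}\label{lem:relay}
On $[t_0,t_1]$, let $z$ solve \eqref{eq:sys} with a bounded input $\nu$. Let $x$ solve \eqref{eq:sys} with input $u+\Delta$, where
\[
u\in\nu'-\zeta\Sgn\big(G(x)^T(x-\hat z)\big),\qquad
\zeta\ge|\nu-\nu'|+|\Delta|,\qquad|\hat z-z|\le\eta,
\]
for constants $\zeta,\eta\ge0$. Then
\[
|x(t)-z(t)|^2\le c\big(|x(t_0)-z(t_0)|^2+\eta\big),\qquad t\in[t_0,t_1].
\]
The constant $c$ depends only on the model, $t_1-t_0$, $\zeta$, a bound on $\nu$, and a compact set containing both trajectories.
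\end{lemma}

\begin{proof}
Put $e=x-z$ and write $u=\nu'-\zeta\sigma$, where $\sigma$ is the selected value of $\Sgn$. Then
\[
e^TG(x)\sigma=|G(x)^T(x-\hat z)|+(\hat z-z)^TG(x)\sigma\ge|G(x)^Te|-2\|G(x)\|\eta .
\]
With a suitable Lipschitz constant $\lambda$ on the compact set,
\begin{align*}
e^T\dot e&=e^T\big[f(x)-f(z)+(G(x)-G(z))\nu\big]+e^TG(x)(\nu'-\nu+\Delta-\zeta\sigma)\\
&\le\lambda|e|^2+2\zeta\|G(x)\|\eta .
\end{align*}
Gronwall's inequality gives the result.
\end{proof}

\end{document}
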